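# Interior Point Decomposition with a Separate Square-Root Bound for Each Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the block-angular linear program

$$\text{Maximize }\sum_{i=1}^{\ell}c_i^Tx_i\quad\text{subject to }\sum_{i=1}^{\ell}A_ix_i=a,\quad B_ix_i=b_i,\ x_i\ge0\ \ (i=1,\dots,\ell),$$

with a constraint matrix of full row rank, $n_i$ variables in block $i$, and $n$ variables in all. Started near the central trajectory, the decomposition method of Kojima, Megiddo, Mizuno and Shindoh lowers the barrier parameter from $t^0$ to $\epsilon$ in $O(\sqrt n\ln(t^0/\epsilon))$ iterations, and calls every block in every iteration. We give a deterministic method, with the same start and the same order of iterations, that calls block $i$ only

$$O\Big(\sqrt{n_i}\,\ln\frac{3nt^0}{n_i\epsilon}\Big)$$

times, for all $i$ simultaneously. The rest of the problem enters this bound only through the logarithm. A call requires one factorization instead of an exact inner optimization. The result extends to convex blocks with self-concordant barriers, with $n_i$ replaced by the parameter of the barrier. Among methods that move a block by short steps, the bound is optimal in the worst case up to the numerical constants.

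## 1. Introduction.

This paper studies how often an individual subproblem has to be consulted in interior-point decomposition. Let $A_i\in R^{m\times n_i}$ and $B_i\in R^{k_i\times n_i}$ for $i=1,\dots,\ell$, and let $n=\sum_in_i$. Our main example is the primal-dual pair

$$\begin{array}{lll}
\mathcal P&\text{Maximize }\sum_ic_i^Tx_i&\text{subject to }\sum_iA_ix_i=a,\ B_ix_i=b_i,\ x_i\ge0,\\
\mathcal D&\text{Minimize }a^Tw+\sum_ib_i^Ty_i&\text{subject to }A_i^Tw+B_i^Ty_i-z_i=c_i,\ z_i\ge0.
\end{array}$$

The blocks of $\mathcal P$ are tied by $m\ge1$ linking constraints. Those of $\mathcal D$ are tied by $m$ linking variables, as in two-stage stochastic programming.

The proofs apply to the more general convex program

$$\mathcal C\qquad\text{Maximize }c^Tx=\sum_ic_i^Tx_i\quad\text{subject to }Ax=\sum_iA_ix_i=a,\quad x_i\in Q_i,$$

under the following assumptions.

(A) Each $Q_i$ is closed and convex with nonempty interior. It has a $\nu_i$-self-concordant barrier $\phi_i$ with positive definite Hessian, where $\nu_i\ge1$.

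(B) The matrix $A=(A_1,\dots,A_\ell)$ has full row rank.

Suppose that the constraint matrix of $\mathcal P$ has full row rank and that each system $B_ix_i=b_i$ has a positive solution. Then $\mathcal P$ is a special case of $\mathcal C$: choose affine coordinates on $\{x_i:B_ix_i=b_i\}$, and take the logarithmic barrier with $\nu_i=n_i$. We assume these two conditions whenever we speak of $\mathcal P$.

For $\mu>0$ and $w\in R^m$, the inner problem of block $i$ is

$$\text{maximize }\{(c_i-A_i^Tw)^Tx_i-\mu\phi_i(x_i):x_i\in\operatorname{int}Q_i\}.\tag{1}$$

In a *call* to block $i$, a coordinator sends it a pair $(\mu,w)$. The block chooses an approximate solution of (1), evaluates the first two derivatives of $\phi_i$ there, and returns $O(m^2)$ numbers. Between calls the block does no work. Sections 4 and 7 give the details.

Kojima, Megiddo, Mizuno and Shindoh [9] proved that, for $\mathcal P$ with bounded blocks and a positive feasible point, the barrier-smoothed Lagrangian dual functions form a strongly self-concordant family. They deduced that $O(\sqrt n\ln(t^0/\epsilon))$ Newton iterations in $w$, started near the central trajectory, lower the barrier parameter from $t^0$ to $\epsilon$ [9, Theorem 6.4]. Each iteration solves all the problems (1) exactly. Thus even a block with two variables is called a number of times proportional to $\sqrt n$.

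We construct a method with the following properties, stated here for $\mathcal P$. In (a)–(c), the method starts from a feasible point that is approximately central in each block. The starting point of [9] supplies one after two calls per block.

(a) Each iteration solves one $m\times m$ linear system and multiplies a parameter $t$ by $1-1/(600\sqrt n)$. The iterates determine feasible solutions of $\mathcal P$ and $\mathcal D$ with duality gap at most $3nt$.

(b) While $t$ falls from $t^0$ to $\epsilon$, every block $i$ is called at most $1+160\sqrt{n_i}\ln\big(3nt^0/(n_i\epsilon)\big)$ times.

(c) Exact solutions of (1) may be used, but are not needed. One factorization per call suffices.

(d) If the blocks are bounded and $\mathcal P$ is feasible, approximate analytic centers of the separate blocks suffice as a start. Then $O(\sqrt{n_i}\ln(2n/\epsilon))$ calls to block $i$ give relative accuracy $\epsilon$ in the objective and in the linking constraints.

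(e) The bound in (b) is optimal in the worst case, up to the numerical constants, among methods that move a block by short steps. Moreover, on the central trajectory a block with $O(\ln n)$ variables can require $\Omega(\sqrt n)$ Dikin ellipsoids of radius $1/2$ to cover its path while $t$ falls by a factor of 6.

Property (b) is the main result. Apart from the factor $n/n_i$ inside the logarithm, it is the standard path-following bound for block $i$ with no linking constraints at all. For $\ell$ blocks of equal size and $t^0/\epsilon\ge\ell$, it improves the number of calls in [9] by a factor of order $\sqrt\ell$. The order of the number of iterations is unchanged.

The method rests on two rules, both driven by the distance that a block has just moved. First, each block has its own barrier parameter, which is raised in proportion to that distance. A weighted sum of these parameters stays of the order of $nt$, so no block can move far. Second, the error discovered at a call is removed gradually, again in proportion to that distance. This keeps the disturbance to the other blocks small, and the error is gone before the next call to the same block.

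Section 2 collects notation, and Section 3 contains the local estimates. Section 4 presents the algorithm and the main theorem. Section 5 treats initial points, and Section 6 states the lower bounds, which are proved in the Appendix. Section 7 shows that the coordinator can work entirely in the $w$-space.

The framework of [9] has been extended to stochastic programs [22], to separable convex programs [16], and to inexact inner solutions [13, 20]. These methods call all blocks in each iteration, and their bounds grow at least as $(\sum_i\nu_i)^{1/2}$. Mehrotra and Özevin [15] obtain a bound independent of the number of scenarios under an additional probabilistic assumption. The method of Lee and Sidford [10] replaces $n$, up to logarithmic factors, by the rank $m+\sum_ik_i$. Cutting-plane methods [21] use a number of calls per block that is nearly linear in $m$.

The closest earlier results bound a *total* number of updates or calls. Karmarkar's partial updating [8] and the robust interior-point methods [2, 5, 11] refresh a coordinate or block only after it has moved appreciably, as we do. For blocks of bounded size, the robust methods need polylogarithmically many refreshes per block on average. Dong, Jiang, Lee, Padmanabhan and Ye [4] use separation oracles, which return less information than our calls, and bound the total number of calls nearly linearly in the sum of the block dimensions. Separate bounds for the components of a problem are known for first-order methods; see [7]. To our knowledge, a bound such as (b) for every individual block is new.

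Our first rule adapts the multiplicative-weights argument by which Christiano et al. [1] bound the congestion of each edge in a flow. Its additive term resembles the fixed-share rule of Herbster and Warmuth [6]. Raising barrier weights within an interior-point method is an idea used by Mądry [14]. Our second rule takes the place of the soft-maximum potential in [2, 5, 11].

## 2. Notation.

For a barrier $\phi$ and an interior point $x$, let

$$\|u\|_x=(u^T\nabla^2\phi(x)u)^{1/2},\qquad\|s\|_x^*=(s^T\nabla^2\phi(x)^{-1}s)^{1/2},\qquad\lambda(x,s)=\|s-\nabla\phi(x)\|_x^*.$$

The set $\{y:\|y-x\|_x\le\rho\}$ is the Dikin ellipsoid of radius $\rho$ at $x$. We write $\lambda_i$ when $\phi=\phi_i$. We also use

$$\begin{aligned}
\nu&=\textstyle\sum_i\nu_i,\qquad h=1/(600\sqrt\nu),\qquad\mathbf 1=(1,\dots,1)^T,\\
s_i(\mu,w)&=(c_i-A_i^Tw)/\mu,\\
f(w)&=a^Tw+\textstyle\sum_i\sup\{(c_i-A_i^Tw)^Ty:y\in Q_i\}.
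\end{aligned}$$

Thus $\lambda_i(x_i,s_i(\mu,w))$ is the Newton decrement of (1) at $x_i$. For every $w$, the value $f(w)$ is an upper bound on the optimal value of $\mathcal C$. All computations are in exact real arithmetic.

## 3. Self-Concordance.

Let $Q$ be closed and convex with nonempty interior. A convex $C^3$ function $\phi$ on $\operatorname{int}Q$ is a $\vartheta$-self-concordant barrier [18] if it tends to infinity at the boundary and

$$|D^3\phi(x)[u,u,u]|\le2\|u\|_x^3,\qquad|\nabla\phi(x)^Tu|\le\sqrt\vartheta\,\|u\|_x$$

for all interior $x$ and all $u$. In this section $\phi$ is such a barrier, with positive definite Hessian and $\vartheta\ge1$.

**Lemma 3.1.** *Let $x\in\operatorname{int}Q$ and $\rho=\|y-x\|_x$.*

(i) *If $\rho<1$, then $y\in\operatorname{int}Q$, and*
$$(1-\rho)^2\nabla^2\phi(x)\preceq\nabla^2\phi(y)\preceq(1-\rho)^{-2}\nabla^2\phi(x),$$
$$\|\nabla\phi(y)-\nabla\phi(x)-\nabla^2\phi(x)(y-x)\|_x^*\le\rho^2/(1-\rho).$$

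(ii) *If $y\in\operatorname{int}Q$, then $(\nabla\phi(y)-\nabla\phi(x))^T(y-x)\ge\rho^2/(1+\rho)$.*

(iii) *If $y\in Q$, then $\nabla\phi(x)^T(y-x)\le\vartheta$.*

(iv) *If $\lambda(x,s)<1$, then $\nabla\phi(\tilde x)=s$ for some $\tilde x\in\operatorname{int}Q$.*

*Proof:* These are standard facts from [17, Sections 4.1 and 4.2]. The second estimate in (i) follows by integrating the first along the segment from $x$ to $y$. ∎

The next lemma describes the error of a linear model of $\nabla\phi$.

**Lemma 3.2.** *Let $\bar x\in\operatorname{int}Q$, and suppose that*
$$s=\nabla\phi(\bar x)+\nabla^2\phi(\bar x)(x-\bar x)+e.$$

(i) *If $\|x-\bar x\|_{\bar x}\le1/10$, then $x\in\operatorname{int}Q$ and $\lambda(x,s)\le\frac1{81}+\frac{10}9\|e\|_{\bar x}^*$.*

(ii) *If $x\in\operatorname{int}Q$, $\lambda(x,s)\le1/81$ and $\lambda(\bar x,s)\le1/81$, then $\|x-\bar x\|_{\bar x}\le2/79$ and $\|e\|_{\bar x}^*\le1/74$.*

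*Proof:* (i) Put $\rho=\|x-\bar x\|_{\bar x}$. Lemma 3.1(i) shows that $x$ is interior and that

$$\lambda(x,s)\le\frac{\|s-\nabla\phi(x)\|_{\bar x}^*}{1-\rho}\le\frac{\rho^2}{(1-\rho)^2}+\frac{\|e\|_{\bar x}^*}{1-\rho}.$$

(ii) For any two interior points $x,\bar x$ and any $s$, put

$$\Delta=\max\{\|x-\bar x\|_x,\|x-\bar x\|_{\bar x}\},\qquad\Lambda=\lambda(x,s)+\lambda(\bar x,s).$$

By Lemma 3.1(ii),

$$\frac{\Delta^2}{1+\Delta}\le(\nabla\phi(x)-s)^T(x-\bar x)+(s-\nabla\phi(\bar x))^T(x-\bar x)\le\Lambda\Delta.$$

Hence

$$\Delta\le\Lambda/(1-\Lambda)\quad\text{whenever }\Lambda<1.\tag{2}$$

In the present case $\Delta\le2/79$. Now write

$$e=(s-\nabla\phi(x))+\big(\nabla\phi(x)-\nabla\phi(\bar x)-\nabla^2\phi(\bar x)(x-\bar x)\big).$$

Lemma 3.1(i) gives

$$\|e\|_{\bar x}^*\le\frac{\lambda(x,s)+\Delta^2}{1-\Delta}\le\frac{79}{77}\Big(\frac1{81}+\frac4{79^2}\Big)<\frac1{74}.\qquad∎$$

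**Lemma 3.3.** *If $x\in\operatorname{int}Q$ and $\lambda(x,s)\le1/3$, then $s^T(y-x)\le3\vartheta/2$ for every $y\in Q$.*

*Proof:* Take $\tilde x$ from Lemma 3.1(iv). By (2), $\|\tilde x-x\|_{\tilde x}\le1/2$. Therefore

$$s^T(y-x)=\nabla\phi(\tilde x)^T(y-\tilde x)+\nabla\phi(\tilde x)^T(\tilde x-x)\le\vartheta+\sqrt\vartheta/2\le3\vartheta/2.\qquad∎$$

## 4. A Conceptual Algorithm.

Besides (A) and (B), this section uses the following assumption.

(C) We are given $t^0>0$, $w^0$ and $x^0$ with $Ax^0=a$, such that $x_i^0\in\operatorname{int}Q_i$ and $\lambda_i(x_i^0,s_i(t^0,w^0))\le1/81$ for every $i$.

The algorithm maintains $t$, $x$ and $w$, together with the following data for each block:

- a barrier parameter $\mu_i$;
- an *anchor* $\bar x_i$, with $g_i=\nabla\phi_i(\bar x_i)$ and $H_i=\nabla^2\phi_i(\bar x_i)$;
- a *residual* vector $e_i$;
- the length $d_i$ of the block's latest step.

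We write $\|\cdot\|_i$ and $\|\cdot\|_i^*$ for the local norms at the current anchor $\bar x_i$.

**Call to block $i$.** Put $s_i=s_i(\mu_i,w)$. Choose any new anchor $\bar x_i\in\operatorname{int}Q_i$ with $\lambda_i(\bar x_i,s_i)\le1/81$. Compute $g_i$ and $H_i$, and set

$$e_i=s_i-g_i-H_i(x_i-\bar x_i).$$

Such an anchor is called *admissible*. A call does not change $t$, $x$, $w$, $\mu_i$ or $d_i$.

**Algorithm 4.1.**

Step 0: Set $(t,x,w)=(t^0,x^0,w^0)$, and set $\mu_i=t^0$ and $d_i=0$ for all $i$. Call every block.

Step 1: Set $t^+=(1-h)t$. For each $i$ set

$$\mu_i^+=\Big(1-2h+\frac{d_i}{9\sqrt{\nu_i}}\Big)\mu_i+ht,\tag{3}$$

and let $e_i^+$ be the nonnegative multiple of $e_i$ with

$$\|e_i^+\|_i^*=\max\{0,\ \|e_i\|_i^*-d_i/4\}.\tag{4}$$

Step 2: Find $(x^+,w^+)$ from the linear equations

$$Ax^+=a,\qquad s_i(\mu_i^+,w^+)=g_i+H_i(x_i^+-\bar x_i)+e_i^+\quad(i=1,\dots,\ell).\tag{5}$$

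Set $d_i^+=\|x_i^+-x_i\|_i$.

Step 3: Replace $t,x,w,\mu_i,e_i,d_i$ by their new values. Call each block for which $\|x_i-\bar x_i\|_i>9/100$. Return to Step 1.

Eliminating $x^+$ from (5) leaves the $m\times m$ system

$$\Big(\sum_i\frac{A_iH_i^{-1}A_i^T}{\mu_i^+}\Big)w^+=\sum_iA_i\Big(\bar x_i+H_i^{-1}\Big(\frac{c_i}{\mu_i^+}-g_i-e_i^+\Big)\Big)-a.\tag{6}$$

Its matrix is positive definite by (B).

We regard Step 0 as iteration 0. A superscript $r$ denotes a value at the end of iteration $r$. We shall prove that the following relations hold at the end of every iteration:

$$Ax=a,\qquad s_i(\mu_i,w)=g_i+H_i(x_i-\bar x_i)+e_i,\tag{7}$$

$$\|x_i-\bar x_i\|_i\le9/100,\qquad\|e_i\|_i^*\le1/74,\tag{8}$$

$$\mu_i\ge t,\qquad\sum_i\nu_i\mu_i\le2\nu t,\tag{9}$$

$$\sum_i\mu_id_i^2\le t/100^2.\tag{10}$$

Note that (9) and (10) imply $d_i\le1/100$ for every $i$.

**Lemma 4.2.** *Suppose that (9) and (10) hold before Step 1. Then $t^+$ and the $\mu_i^+$ satisfy (9), and*

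$$-\frac1{300}\le-2h\le\frac{\mu_i^+}{\mu_i}-1\le\frac{d_i}{9\sqrt{\nu_i}}\le\frac1{900}.\tag{11}$$

*Proof:* The inequalities (11) follow from (3) and $0<t\le\mu_i$. Also, $\mu_i^+\ge(1-2h)t+ht=t^+$. By the Cauchy–Schwarz inequality and $\sqrt\nu=600h\nu$,

$$\frac19\sum_i\mu_i\sqrt{\nu_i}\,d_i\le\frac19\sqrt{2\nu t}\cdot\frac{\sqrt t}{100}=\frac{2\sqrt2}3h\nu t\le h\nu t.$$

Consequently

$$\sum_i\nu_i\mu_i^+\le(1-2h)2\nu t+h\nu t+h\nu t=2\nu t^+.\qquad∎$$

Both (3) and (4) feed the previous step into the next one. The following lemma shows that this feedback is a contraction.

**Lemma 4.3.** *Suppose that (7)–(10) hold before Step 1. Then $\sum_i\mu_i^+(d_i^+)^2\le t^+/100^2$.*

*Proof:* Put $s_i=s_i(\mu_i,w)$ and

$$v_i=\mu_i^+(e_i^+-e_i)+(\mu_i^+-\mu_i)s_i.$$

By (5) and (7),

$$c_i-A_i^Tw^+=\mu_i^+\big(s_i+H_i(x_i^+-x_i)+e_i^+-e_i\big).$$

Subtracting $c_i-A_i^Tw=\mu_is_i$ gives

$$-A_i^T(w^+-w)=\mu_i^+H_i(x_i^+-x_i)+v_i.$$

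Take the inner product with $x_i^+-x_i$ and sum over $i$. The left side sums to zero because $A(x^+-x)=0$. Hence $\sum_i\mu_i^+(d_i^+)^2\le\sum_i\|v_i\|_i^*d_i^+$, and the Cauchy–Schwarz inequality yields

$$\sum_i\mu_i^+(d_i^+)^2\le\sum_i(\|v_i\|_i^*)^2/\mu_i^+.\tag{12}$$

From (7), (8) and $\nu_i\ge1$,

$$\|s_i\|_i^*\le\sqrt{\nu_i}+\frac9{100}+\frac1{74}\le\frac98\sqrt{\nu_i}.$$

By (4), $\|e_i^+-e_i\|_i^*\le d_i/4$. Together with (11), these estimates give

$$\frac{\|v_i\|_i^*}{\mu_i}\le\frac{901}{900}\cdot\frac{d_i}4+\frac98\sqrt{\nu_i}\Big(2h+\frac{d_i}{9\sqrt{\nu_i}}\Big)\le0.38\,d_i+\frac94h\sqrt{\nu_i}.$$

Insert this in (12) and use $\mu_i^+\ge\frac{299}{300}\mu_i$. By the triangle inequality, (9) and (10),

$$\Big(\sum_i\mu_i^+(d_i^+)^2\Big)^{1/2}\le\sqrt{\frac{300}{299}}\Big(\frac{0.38}{100}+\frac94\cdot\frac{\sqrt2}{600}\Big)\sqrt t<0.0092\sqrt t<\frac{\sqrt{t^+}}{100}.\qquad∎$$

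**Lemma 4.4.** *Algorithm 4.1 is well defined, and (7)–(10) hold at the end of every iteration. At every call, the current point $x_i$ is an admissible anchor. The exact solution of (1) for $(\mu_i,w)$ exists and is admissible as well.*

*Proof:* We argue by induction. Along with the stated claims we show that, immediately after every call,

$$\|x_i-\bar x_i\|_i\le2/79.\tag{13}$$

The claim about the exact solution follows from the admissibility of $x_i$ and Lemma 3.1(iv).

In iteration 0, the point $x_i$ is admissible by (C). Lemma 3.2(ii) gives (8) and (13). The relations (7), (9) and (10) hold by construction.

Now consider iteration $r\ge1$. Equation (5) gives (7), and a call preserves (7). Lemmas 4.2 and 4.3 give (9) and (10). In particular $d_i^r\le1/100$. So, before the calls in Step 3,

$$\|x_i^r-\bar x_i\|_i\le1/10.$$

If block $i$ is not called, then (8) holds by the test in Step 3 and by (4).

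Suppose that block $i$ is called, and that its previous call was in iteration $q<r$. Its anchor and its local norms have not changed in between. By (13) and the test in Step 3,

$$\sum_{j=q+1}^rd_i^j>\frac9{100}-\frac2{79}>\frac1{16}.\tag{14}$$

Since $d_i^r\le1/100$, we also have

$$\frac14\sum_{j=q+1}^{r-1}d_i^j>\frac14\Big(\frac8{100}-\frac2{79}\Big)>\frac1{74}.$$

The residual had norm at most $1/74$ after iteration $q$. Step 1 of iteration $j+1$ either shortens it by $d_i^j/4$ or makes it zero. Therefore $e_i=0$ just before the call in iteration $r$.

Lemma 3.2(i) now gives $\lambda_i(x_i^r,s_i(\mu_i^r,w^r))\le1/81$, so $x_i^r$ is admissible. Whichever admissible anchor is chosen, Lemma 3.2(ii) gives (8) and (13). ∎

We can now prove the main result.

**Theorem 4.5.** *Assume (A), (B) and (C). For every choice of admissible anchors, Algorithm 4.1 has the following properties.*

(i) *For every $r\ge0$, the point $x^r$ is feasible for $\mathcal C$, each $x_i^r$ is interior to $Q_i$, and*
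$$f(w^r)-c^Tx^r\le3\nu t^r,\qquad t^r=(1-h)^rt^0.$$

(ii) *For every block $i$ and all $0\le q\le r$, the number of calls to block $i$ in iterations $q,\dots,r$ is at most*
$$1+160\sqrt{\nu_i}\,\ln\frac{2\nu t^q}{\nu_it^r}.$$

(iii) *Let $0<\epsilon<t^0$. The algorithm reaches $t\le\epsilon$ within $\lceil600\sqrt\nu\ln(t^0/\epsilon)\rceil$ iterations. Up to that point, it calls every block $i$ at most*
$$1+160\sqrt{\nu_i}\,\ln\frac{3\nu t^0}{\nu_i\epsilon}$$
*times.*

*Proof:* (i) We omit the superscript $r$ and put $s_i=s_i(\mu_i,w)$. By (7), (8) and Lemma 3.2(i), the point $x_i$ is interior and $\lambda_i(x_i,s_i)<1/3$. Since $Ax=a$, Lemma 3.3 and (9) give

$$f(w)-c^Tx=\sum_i\mu_i\sup_{y\in Q_i}s_i^T(y-x_i)\le\frac32\sum_i\nu_i\mu_i\le3\nu t.$$

(ii) Put $\delta_j=d_i^j/(9\sqrt{\nu_i})$, so that $0\le\delta_j\le1/900$. By (3),

$$\mu_i^{j+1}\ge(1-2h)(1+\delta_j)\mu_i^j.$$

By (9), $\mu_i^{q+1}\ge t^{q+1}$ and $\mu_i^{r+1}\le2\nu t^{r+1}/\nu_i$. Multiplying over $j=q+1,\dots,r$ and taking logarithms, we get

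$$\sum_{j=q+1}^r\ln(1+\delta_j)\le\ln\frac{2\nu}{\nu_i}+(r-q)\ln\frac{1-h}{1-2h}.$$

We have

$$\delta_j\le1.01\ln(1+\delta_j),\qquad\ln\frac{1-h}{1-2h}\le1.01h,\qquad(r-q)h\le\ln\frac{t^q}{t^r}.$$

Since $9(1.01)^2<10$, it follows that

$$\sum_{j=q+1}^rd_i^j\le10\sqrt{\nu_i}\,\ln\frac{2\nu t^q}{\nu_it^r}.\tag{15}$$

By (14), every call in iterations $q,\dots,r$ after the first accounts for more than $1/16$ of this sum. Different calls account for disjoint sets of terms. This proves (ii).

(iii) The iteration bound follows from $t^r\le\exp(-hr)t^0$. For the first $r$ with $t^r\le\epsilon$ we have $t^r>(1-h)\epsilon>2\epsilon/3$. Apply (ii) with $q=0$. ∎

## 5. Initial Points.

We first check that the starting point of [9] leads to (C). Consider $\mathcal P$ with bounded blocks and a positive feasible point, as in that paper. Let $\tilde x_i(t,w)$ solve (1) with $\mu=t$, and let $\tilde f(t,w)$ be $a^Tw$ plus the sum of the optimal values. By [9, Theorem 4.1],

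$$\tilde f_w=a-A\tilde x,\qquad\tilde f_{ww}=\frac1t\sum_iA_i\nabla^2\phi_i(\tilde x_i)^{-1}A_i^T.$$

The Newton decrement used there is $\tilde\lambda(t,w)=(\tilde f_w^T\tilde f_{ww}^{-1}\tilde f_w/t)^{1/2}$, and the path-following algorithm starts with $\tilde\lambda\le1/8$. By [9, Theorem 5.5(ii)], a full Newton step from a point with $\tilde\lambda\le2-\sqrt3$ produces a decrement of at most $\tilde\lambda^2/(1-\tilde\lambda)^2$.

**Lemma 5.1.** *In this setting, if $\tilde\lambda(t^0,w)\le1/8$, then two exact solutions of each inner problem suffice to construct a triple satisfying (C).*

*Proof:* One Newton step gives $w'$ with $\tilde\lambda(t^0,w')\le1/49$. Let $\bar x=\tilde x(t^0,w')$ and $H_i=\nabla^2\phi_i(\bar x_i)$, and let $\Delta w$ be the Newton direction at $w'$. Put

$$w^0=w'+\Delta w,\qquad x_i^0=\bar x_i-H_i^{-1}A_i^T\Delta w/t^0.$$

The derivative formulas give $Ax^0=a$ and $\sum_i\|x_i^0-\bar x_i\|_{\bar x_i}^2=\tilde\lambda(t^0,w')^2$. Moreover,

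$$s_i(t^0,w^0)=\nabla\phi_i(\bar x_i)+H_i(x_i^0-\bar x_i).$$

Apply Lemma 3.2(i) with $e=0$. ∎

The usual artificial-variable device lets us start from points that the blocks find independently of one another.

**Theorem 5.2.** *Assume (A) and (B). Suppose that the $Q_i$ are bounded and that $\mathcal C$ is feasible, with optimal value $v^*$. Suppose that we are given*

- *interior points $\hat x_i$ with $\lambda_i(\hat x_i,0)\le1/162$;*
- *a number $V>0$ with $c^T(x-x')\le V$ for all $x,x'\in\prod_iQ_i$.*

*For $0<\epsilon\le1$, we can find $x\in\prod_iQ_i$, $w\in R^m$ and $\alpha\in[0,\epsilon]$ such that*

$$a-Ax=\alpha(a-A\hat x),\qquad c^Tx\ge f(w)-\epsilon V\ge v^*-\epsilon V.$$

*This takes $O(\sqrt\nu\ln(2\nu/\epsilon))$ iterations and $O(\sqrt{\nu_i}\ln(2\nu/\epsilon))$ calls to each block $i$.*

*Proof:* Put $M=2V/\epsilon$. Add a block $\alpha\in[0,2]$ with column $a-A\hat x$, objective coefficient $-M$, and barrier $-\ln\alpha-\ln(2-\alpha)$ of parameter 2. Start from

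$$\alpha=1,\qquad x=\hat x,\qquad w^0=0,\qquad t^0=81M.$$

The linking constraints hold, and the new block has decrement $1/(81\sqrt2)$. Since $Q_i$ contains its Dikin ellipsoids of radius 1, we have $\|c_i\|_y^*\le V/2$ at every interior point $y$. Hence block $i$ has decrement at most $1/162+V/(162M)\le1/81$. Thus (C) holds.

Run Algorithm 4.1 until $t\le\epsilon V/(3(\nu+2))$. The ratio of $t^0$ to this target is $486(\nu+2)/\epsilon^2$, so Theorem 4.5 gives the stated counts.

Because $\alpha=0$ is allowed, the dual function of the enlarged problem is at least $f$. Therefore

$$c^Tx-M\alpha\ge f(w)-\epsilon V\ge v^*-\epsilon V.$$

Finally, $M\alpha\le c^Tx-v^*+\epsilon V\le2V$, so $\alpha\le\epsilon$. ∎

If exact inner solutions are available, one solution of (1) with $w=0$ and $\mu=81V$ supplies $\hat x_i$. For $\mathcal P$ with input size $L$ and $\epsilon=2^{-O(L)}$, Theorem 5.2 then uses $O(\sqrt{n_i}\,L)$ calls to block $i$ in all. The bound in [9, Theorem 6.4(i)] is $O(nL)$ calls to each block for reaching the trajectory.

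A different barrier makes the bound depend only on how a block is coupled to the others.

**Corollary 5.3.** *Assume (A) and (B), with bounded $Q_i$ and feasible $\mathcal C$, and let $V$ be as in Theorem 5.2. Put*

$$K_i=\{(A_ix_i,c_i^Tx_i):x_i\in Q_i\},\qquad m_i=\dim K_i\le1+\operatorname{rank}A_i.$$

*Suppose that each block can minimize the universal barrier of $K_i$ in its affine hull, evaluate the derivatives of that barrier, and lift points of $K_i$ to $Q_i$. Let $\hat x_i$ be a lift of the minimizer. Then the conclusion of Theorem 5.2 holds with $\nu_i=m_i$.*

*Proof:* Blocks with $m_i=0$ contribute constants and can be removed. Replacing each remaining $Q_i$ by $K_i$ preserves $f$, $V$ and (B). The universal barrier of a $d$-dimensional convex body is a $d$-self-concordant barrier [12]. Apply Theorem 5.2 and lift the result. ∎

This corollary bounds communication only. We do not claim that the universal barrier can be evaluated efficiently.

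## 6. Lower Bounds.

One might hope to keep a common barrier parameter and obtain (b) by lazy updating alone. The next theorem shows that the central trajectory does not allow this. Like the examples of Deza, Nematollahi and Terlaky [3], it uses many repeated constraints to steer the trajectory.

**Theorem 6.1.** *For infinitely many $n$, there is a problem $\mathcal P$ with bounded blocks, a positive feasible point, and $n_1\le\log_2n$, that has the following property. Let $x(t)$ be its central trajectory. At least $\sqrt n/44$ Dikin ellipsoids of radius $1/2$ in $Q_1$ are needed to cover $\{x_1(t):1/6\le t\le1\}$.*

Thus a scheme that keeps $x_1(t)$ within local distance $1/2$ of an anchor needs $\Omega(\sqrt n)$ anchors, even if it stores and reuses all earlier ones. Over the same range of $t$, Algorithm 4.1 calls this block $O((\ln n)^{3/2})$ times.

The second theorem shows that both the square root and the logarithm in (b), including the ratio $n/n_i$, are necessary for short-step methods. It is a distance estimate in the spirit of Nesterov and Todd [19].

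**Theorem 6.2.** *Let $p\ge1$ and $N\ge6p$ be integers, and let $0<\epsilon\le1/42$. There is a problem $\mathcal P$ with bounded blocks, $n_1=2p$ and $n=2(p+N)$, and with a central point $x^0$ for $t^0=1$, such that the following holds. Let $u^0=x_1^0,u^1,\dots,u^T$ be interior points of $Q_1$ with*

$$\|u^{j+1}-u^j\|_{u^j}\le1/2\qquad(j=0,\dots,T-1).$$

*If $u^T$ is the first block of a feasible solution whose value is within $3n\epsilon$ of the optimum, then*

$$T\ge\frac12\sqrt{n_1}\,\ln\frac{n}{294\,n_1\epsilon}.$$

When Algorithm 4.1 uses the current points as anchors, the anchors of a block followed by its final point form a sequence of this kind. Theorem 6.2 makes no claim about methods that take longer steps.

## 7. Toward Implementation.

Algorithm 4.1 appears to update every $x_i$ in every iteration. We now show that these updates can be implicit, so that a block is indeed idle between its calls.

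Let $\bar e_i$ be the residual created by the latest call to block $i$. At that call the block returns the vector $A_i\bar x_i$ and the matrix

$$\Gamma_i=G_i^TH_i^{-1}G_i,\qquad\text{where }G_i=(A_i^T,\ c_i,\ g_i,\ \bar e_i).$$

The matrix $\Gamma_i$ has order $m+3$. For an exact inner solution, its leading $m\times m$ submatrix is $\mu_i$ times the contribution of block $i$ to the Hessian used in [9].

**Theorem 7.1.** *From these reports alone, the coordinator can carry out Steps 1 and 2 and the tests in Step 3, with $x$ represented implicitly, in $O(\ell m^2+m^3)$ arithmetic operations per iteration.*

*Proof:* By (4), $e_i=\theta_i\bar e_i$ for a scalar $\theta_i\in[0,1]$. Let $p_i\in R^{m+3}$ be the vector $(-w/\mu_i,\ 1/\mu_i,\ -1,\ -\theta_i)$. Then (7) reads

$$x_i=\bar x_i+H_i^{-1}G_ip_i.\tag{16}$$

Hence

$$\|x_i-\bar x_i\|_i^2=p_i^T\Gamma_ip_i,\qquad(d_i^+)^2=(p_i^+-p_i)^T\Gamma_i(p_i^+-p_i).$$

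The number $(\|e_i\|_i^*)^2$ is $\theta_i^2$ times the last diagonal entry of $\Gamma_i$. Both sides of (6) are assembled from $a$, the vectors $A_i\bar x_i$, and the first $m$ rows of the $\Gamma_i$. All this takes $O(m^2)$ operations per block, and solving (6) takes $O(m^3)$. ∎

When a block is called after Step 0, its residual is zero, by the proof of Lemma 4.4. It therefore recovers $x_i$ from $(\mu_i,w)$ through (16), using its stored factorization. At termination, one last message containing $p_i$ lets it recover its part of the solution.

For $\mathcal P$, no change of coordinates is needed in practice. Put $\bar X_i=\operatorname{diag}\bar x_i$, and use

$$g_i=-\bar X_i^{-1}\mathbf 1,\qquad\bar e_i=s_i-g_i-\bar X_i^{-2}(x_i-\bar x_i).$$

In place of $H_i^{-1}$, use

$$P_i=\bar X_i^2-\bar X_i^2B_i^T(B_i\bar X_i^2B_i^T)^{-1}B_i\bar X_i^2.$$

With the choice $\bar x_i=x_i$, a call consists of one factorization of $B_i\bar X_i^2B_i^T$ and the associated solves and products. It costs $O(n_i(k_i+m)^2)$ operations. This proves (c).

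The same data give a solution of $\mathcal D$. At the end of any iteration, put

$$u_i=P_i\big(s_i(\mu_i,w)-g_i\big),\qquad z_i=\mu_i\bar X_i^{-1}(\mathbf 1-\bar X_i^{-1}u_i).$$

By (7) and (8), $\|\bar X_i^{-1}u_i\|_2\le9/100+1/74<0.11$, so $z_i>0$. By the definition of $P_i$, the vector

$$c_i-A_i^Tw+z_i=\mu_i\big(s_i(\mu_i,w)-g_i-\bar X_i^{-2}u_i\big)$$

equals $B_i^Ty_i$ for some $y_i$. Thus $(w,y,z)$ is feasible for $\mathcal D$. Its duality gap with $x$ is

$$\sum_ix_i^Tz_i\le1.09\cdot1.11\sum_in_i\mu_i\le3nt.$$

This completes the proof of (a). The result therefore covers both the horizontal decomposition of $\mathcal P$ and the vertical decomposition of $\mathcal D$.

The savings are in the work of the blocks and in their communication with the coordinator. The coordinator still examines every stored report in each iteration. Calls to different blocks may also fall in different iterations, so we do not claim a reduction in the number of sequential rounds.

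## Appendix. Proofs of the Lower Bounds.

Both examples are built from variables confined to intervals. In the form $\mathcal P$, such a variable is represented by its two nonnegative slacks.

**Proof of Theorem 6.1:**

The barrier $-\ln(1-v)-\ln(1+v)$ has derivative $(1-v)^{-1}-(1+v)^{-1}$. Let $\gamma:R\to(-1,1)$ be the inverse of this derivative. It is odd and increasing, with $\gamma(1)=\sqrt2-1$ and $\gamma(2)=(\sqrt5-1)/2$. For $s>0$, the defining equation gives

$$0<1-\gamma(s)\le1/s,\qquad0<\gamma'(s)\le(1-\gamma(s))^2\le1/s^2.\tag{17}$$

Fix an integer $p\ge1$, and put $K=2^p-1$ and $N=960K^2$. List the vectors of $\{-1,1\}^p$ as $\sigma^0,\dots,\sigma^K$ so that consecutive vectors differ in exactly one coordinate (a Gray code). Put $\beta^j=(\sigma^j-\sigma^{j-1})/4$. Consider

$$\begin{array}{ll}
\text{Maximize}&40K\sum_{j=1}^Kv_j\\[2pt]
\text{subject to}&u-\sum_{j=1}^K\beta^jv_j=(\sigma^0+\sigma^K)/4,\\[2pt]
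&\sum_{l=1}^Ny_l+40\sum_{j=1}^K(K+j)v_j=-N/2,\\[2pt]
&u\in[-1,1]^p,\quad v_j\in[-1,1],\quad y_l\in[-1,1].
\end{array}$$

Block 1 is $u$, and every other variable is a block of its own. The constraints have full row rank. Taking $v=0$ and $y_l=-1/2$ gives a strictly feasible point. We have $n=2(p+K+N)$, and so $4^p\le n\le1924\cdot4^p$. Hence $n_1=2p\le\log_2n$ and $2^p\ge\sqrt n/44$.

On the central trajectory, write the multipliers of the two groups of linking constraints as $t\pi$ and $t\omega$. They depend continuously on $t$. The optimality conditions are

$$u_b=\gamma(-\pi_b),\qquad y_l=\gamma(-\omega),\qquad v_j=\gamma(\zeta_j+\pi^T\beta^j),$$

where $\zeta_j=40\big(K/t-(K+j)\omega\big)$.

The last linking constraint gives $|\gamma(\omega)-1/2|\le80K^2/N=1/12$. Hence $1<\omega<2$. The quantity $K/(t\omega)$ is therefore below $K$ at $t=1$ and above $3K$ at $t=1/6$. For each $k\in\{0,\dots,K\}$, choose $t_k\in(1/6,1)$ at which it equals $K+k+1/2$. At $t=t_k$,

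$$\zeta_j=20\omega(2k+1-2j).$$

Fix $k$ and a coordinate $b$. Each $\beta^j$ has only one nonzero coordinate. So the $b$th linking constraint reads $u_b=F(\pi_b)$, where

$$F(\tau)=\frac{\sigma_b^0+\sigma_b^K}4+\sum_{j=1}^K\beta_b^j\,\gamma(\zeta_j+\beta_b^j\tau).$$

The function $F$ is nondecreasing. If each $\gamma(\zeta_j)$ in $F(0)$ is replaced by the sign of $\zeta_j$, the expression telescopes to $\sigma_b^k/2$.

The nonzero coefficients $\beta_b^j$ equal $\pm1/2$ and alternate in sign. The errors of this replacement therefore form two alternating sums, one over $j\le k$ and one over $j>k$. In each sum the magnitudes are monotone, and they are at most $1/40$ by (17). Thus

$$|F(0)-\sigma_b^k/2|\le1/20.$$

For $|\tau|\le1$, (17) also gives

$$F'(\tau)\le\frac14\sum_j\big(|\zeta_j|-\tfrac12\big)^{-2}\le\frac1{2\cdot19^2}\sum_{q=1,3,5,\dots}q^{-2}<\frac1{100}.$$

Hence $|F(\tau)-\sigma_b^k/2|<0.06$ on $[-1,1]$.

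Suppose that $\sigma_b^k=1$. If $\pi_b\ge-1$, then

$$\sqrt2-1\ge\gamma(-\pi_b)=F(\pi_b)\ge F(-1)>0.44,$$

which is false. Thus $\pi_b<-1$ and $u_b>0.4$. Symmetrically, $\sigma_b^k=-1$ implies $u_b<-0.4$.

Any two of the $2^p$ points $u(t_k)$ therefore differ by more than $0.8$ in some coordinate. The Hessian of the barrier of $[-1,1]^p$ is at least $2I$. So a Dikin ellipsoid of radius $1/2$ has width at most $1/\sqrt2<0.8$ in each coordinate, and it contains at most one of these points. ∎

**Proof of Theorem 6.2:**

Let block 1 be $u\in[0,1]^p$, and add $N$ blocks $y_l\in[-1,1]$. Impose the independent linking constraints

$$u_b=u_1\quad(b=2,\dots,p),\qquad2y_l-u_1=1\quad(l=1,\dots,N).$$

The feasible set is parametrized by $\xi=u_1\in[0,1]$. On this set the sum of the barriers is, up to a constant,

$$\Phi(\xi)=-p\ln\xi-(p+N)\ln(1-\xi)-N\ln(3+\xi).$$

Put $\xi^0=3p/N\le1/2$ and

$$\kappa=\Phi'(\xi^0)\ge-\frac N3+N-\frac N3=\frac N3.$$

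Take $\kappa u_1$ as the objective. Then $\xi^0$ is the central point for $t^0=1$.

Since $n\le7N/3$, a feasible solution within $3n\epsilon$ of the optimum has $1-\xi\le21\epsilon\le1/2$. For the function $\Psi(u)=\sum_b\ln\big(u_b/(1-u_b)\big)$, this gives

$$\Psi(u^T)-\Psi(u^0)\ge p\ln\frac1{42\epsilon}+p\ln\frac N{6p}\ge p\ln\frac n{294\,n_1\epsilon}.$$

The last inequality uses $N/p\ge6n/(7n_1)$.

A step of local length at most $1/2$ multiplies the $2p$ slacks of block 1 by factors $1+\delta_1,\dots,1+\delta_{2p}$ with $\|\delta\|_2\le1/2$. It changes $\Psi$ by at most $2\|\delta\|_1\le\sqrt{2p}$. Dividing the total increase by $\sqrt{2p}$ gives the stated bound on $T$. ∎
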